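# Asymptotic Value of a Secret Training Set in Adversarial Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise analyses of adversarial training limit the learner to a number of samples proportional to the dimension, but let the adversary know everything. We ask what happens when the adversary has a sampling ratio too, and part of the training set is hidden from it. For Gaussian mixtures and $\ell_q$ perturbations with $q\ge2$, we compute the exact limiting minimax error over all learning algorithms and all attacks, for any rate of leakage from the hidden data. Without leakage, the adversary can force random guessing exactly when it has an unbiased estimator of the class mean that fits in its budget. For $\ell_\infty$ perturbations and a Gaussian signal, the usual sign attack is optimal only up to an explicit budget. At large budgets the optimal attack oscillates, and its sign changes follow the semicircle law. Secrecy multiplies the decay exponent of the optimal margin by $\tau/\sinh\tau$, where $\cosh\tau=(1+1/\delta)(1+1/\delta')$ and $\delta,\delta'$ are the two sampling ratios. Adversarial training obtains none of this improvement in the exponent, for any convex decreasing Lipschitz loss, training budget and positive ridge parameter.

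## 1 Introduction

Adversarial training is the standard defense against small perturbations of test inputs. For linear classifiers, Taheri, Pedarsani and Thrampoulidis [TPT20] found the limiting error of

$$\widehat\theta=\arg\min_{\theta\in\mathbb R^n}\ \frac1m\sum_{i=1}^m\ \max_{\|\Delta_i\|_q\le\varepsilon_{\rm tr}n^{1/q-1/2}}\mathcal L\big(y_i\langle x_i+\Delta_i,\theta\rangle\big)+r\|\theta\|_2^2 \tag{1}$$

as a function of the sampling ratio $m/n$. They give the learner and the adversary separate budgets, but only the learner is short of data. Their adversary moves against $\widehat\theta$ itself. In this regime, however, a constant fraction of $\widehat\theta$ is noise from the training set, which even perfect knowledge of the distribution does not predict.

This raises three questions. How much data does the adversary need? What are the best attack and the best classifier when both sides must learn? Is (1) still the right way to train?

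We answer them for the Gaussian mixture model of [TPT20].

- We give a scalar formula for the minimax error, with public data, private data on both sides, and leakage (Theorem 1).
- We find the budget at which the adversary can force random guessing. It is the same for every positive ratio of secret data (Theorem 2).
- For $\ell_\infty$ attacks, we find the optimal attack in closed form at small budgets, and its sharp asymptotics at large budgets (Theorem 3).
- We prove that above an explicit budget, no choice of loss or hyper-parameters makes (1) optimal (Theorem 4).

### 1.1 Prior Works

The precise analyses of adversarial training in [TPT20, JS22, TVLK24] concern an adversary who knows the classifier. The Bayes adversarial error of a known Gaussian mixture was found in [BCM19]; see also [DHHR20]. The formula of [BCM19] corresponds to the case of Theorem 1 with infinite public data, and our lower bound builds on their mean-shifting attack.

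Three works are closest in their threat model. Bose et al. [B+20] formulate attacks without access to the target as a game and prove that it has an equilibrium. Their players share the data distribution, and the solution for linear classifiers is ordinary adversarial training. Głuch and Urbanke [GU21] hide the training set and bound from below the number of queries needed to attack given learning algorithms. Barni and Tondi [BT14] give both players training sequences and study error exponents over finite alphabets. In comparison, we obtain the exact error in high dimensions, optimized over both players. Empirically, Richards et al. [R+21] observed that adversarial training can lose its usefulness when the attacker's data only partly overlap with the defender's.

Our proofs borrow channel simulation by rejection sampling [HJMR10], the leave-one-column-out method [EK18], and the potential-theoretic treatment of zeros [ST97]. The use of analyticity in an amplitude-constrained Gaussian problem goes back to Smith [Sm71].

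### Notation

We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and the $L^q$ norm of a random variable. The Gaussian tail function is $Q$, and $\mathrm{ST}(x;a)=\operatorname{sign}(x)(|x|-a)_+$. Mutual information is in nats. Bold letters collect coordinates, as in $\mathbf T=(T_1,\dots,T_n)$.

## 2 Problem Formulation

### 2.1 Data Model

A sample consists of a uniform label $y\in\{\pm1\}$ and a feature vector $x\mid y\sim\mathcal N(y\theta^\star,\Sigma)$.

**Assumption 1.** We have $\theta^\star=\mathbf T/\sqrt n$ and $\Sigma=\operatorname{diag}(\mathbf L)$. The pairs $(T_j,L_j)$ are i.i.d. copies of $(T,L)\sim\Pi$, with $\mathbb ET^2<\infty$ and $0<c\le L\le C$. Both players know $\Pi$ and $\Sigma$.

This is the random version of the assumptions in [TPT20, Theorem 1]. The prior is what allows the adversary to be uncertain about $\theta^\star$.

### 2.2 Asymptotic Regime

There are three data sets, independent given $(\theta^\star,\Sigma)$:

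- a public set of size $\delta_0n$;
- the learner's secret set, of size $\delta n$;
- the adversary's private set, of size $\delta'n$.

The ratios are fixed in $[0,\infty]$ and $n\to\infty$. A ratio of $\infty$ means that $\theta^\star$ is observed.

In each coordinate, $\sqrt n$ times the averages of $y_ix_{ij}$ over the three sets are distributed as

$$Y_0=T+\sqrt{L/\delta_0}\,Z_0,\qquad Y=T+\sqrt{L/\delta}\,Z,\qquad Y'=T+\sqrt{L/\delta'}\,Z',$$

with independent standard Gaussians $Z_0,Z,Z'$. For an empty set we define the statistic to be $0$. These averages are sufficient: given $\Sigma$, the labels and the centered vectors $y_ix_i$ are independent of them and of $\theta^\star$. So, per coordinate, the learner knows $U=(L,Y_0,Y)$ and the adversary knows $V=(L,Y_0,Y')$.

### 2.3 Robust Learning

Fix $q\in[2,\infty]$ and a test budget $\varepsilon>0$. A perturbation is *admissible* if $\|\Delta\|_q\le\varepsilon n^{1/q-1/2}$. This implies $\|\Delta\|_2\le\varepsilon$.

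The learner builds an arbitrary measurable classifier $\widehat y:\mathbb R^n\to\{\pm1\}$ from the public set, the secret set and a random seed.

The adversary sees the public set, its private set, its own seed and a fresh test pair $(x,y)$. It writes down a list of $K_n$ admissible perturbations. It is then shown the learner's data and seed, and picks one entry $\Delta$ of the list. We assume that $n^{-1}\log K_n\to R<\infty$, and call $R$ the *leakage rate*.

The case $K_n=1$ is a pure transfer attack. The model also covers every attack that makes $\log_2K_n$ adaptive label queries to $\widehat y$. In particular, $R=0$ allows $o(n)$ queries.

The test error is $\mathcal E_n(\widehat y,\Delta)=\mathbb P(\widehat y(x+\Delta)\ne y)$, with the probability taken over everything.

## 3 Asymptotics for General $\ell_q$ Perturbations

Let $\mathcal A_R$ be the set of real random variables $f$, generated from $(V,Y)$ and independent randomness, such that

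$$\|f\|_q\le\varepsilon,\qquad I(f;Y\mid V)\le R .$$

Define the *optimal margin*

$$M=\inf_{f\in\mathcal A_R}\big\|L^{-1/2}\,\mathbb E[T-f\mid U]\big\|_2. \tag{2}$$

Mutual information is convex in the channel, so the functions $\mathbb E[T-f\mid U]/L$ form a convex set. Let $w^\star(U)$ be the unique element of its $L^2$ closure that minimizes $\|\sqrt L\,w\|_2$.

**Theorem 1.** *Under Assumption 1,*

$$\lim_{n\to\infty}\ \inf_{\widehat y}\ \sup_\Delta\ \mathcal E_n=\lim_{n\to\infty}\ \sup_\Delta\ \inf_{\widehat y}\ \mathcal E_n=Q(M).$$

*If $M>0$, the linear classifier with weights $w^\star(U_j)$ is asymptotically minimax. If $R=0$, the infimum in (2) is attained by a function $f^\star$ of $V$.*

The next theorem says when the learner is reduced to guessing.

**Theorem 2.** *Let $R=0$, $\delta>0$ and $\delta_0<\infty$. Then $M=0$ if and only if some function $f$ of $V$ satisfies*

$$\|f\|_q\le\varepsilon\qquad\text{and}\qquad\mathbb E[f\mid T,L,Y_0]=T .$$

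*Suppose also that the support of the law of $T$ given $L$ almost surely has an accumulation point. If $\delta'>0$, then*

$$M=0\iff\varepsilon\ge\big\|T+\sqrt{L/\delta'}\,Z'\big\|_q. \tag{3}$$

*If $\delta'=0$, then $M>0$ for every $\varepsilon$.*

The threshold in (3) involves neither $\delta$ nor $\delta_0$. By contrast, when $\delta=0$, formula (2) gives the threshold $\|\mathbb E[T\mid L,Y_0]\|_q$, which is at most $\|T\|_q$. Thus an arbitrarily small ratio of secret data can make the critical budget jump. For $q=\infty$ and $\delta'<\infty$ it becomes infinite, even if $T$ is bounded.

## 4 Asymptotics for $\ell_\infty$ Perturbations

We now take the setting of the experiments in [TPT20]: $q=\infty$, $L=1$ and $T\sim\mathcal N(0,1)$. Let $\delta_0=0$, $R=0$, $0<\delta<\infty$ and $0<\delta'\le\infty$. Put

$$\rho=(1+1/\delta)^{-1/2},\qquad\rho'=(1+1/\delta')^{-1/2},\qquad\kappa=\rho\rho',\qquad\cosh\tau=\kappa^{-2},\quad\tau>0.$$

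Then $X=\rho Y$ and $X'=\rho'Y'$ are standard Gaussians with correlation $\kappa$, and $\mathbb E[T\mid Y]=\rho X$.

For a benchmark, make the learner's $\delta n$ samples public. Then (2) is minimized by clipping, which gives the *white-box margin*

$$M_{\rm wb}=\|\mathrm{ST}(\rho X;\varepsilon)\|_2,\qquad\log M_{\rm wb}\sim-\frac{\varepsilon^2}{4\rho^2}\quad(\varepsilon\to\infty). \tag{4}$$

The adversary can now compute the optimal classifier, so $Q(M_{\rm wb})$ is the best adversarial error in the sense of [TPT20]. Problem (1) attains it with $\mathcal L(t)=-t$ and $\varepsilon_{\rm tr}=\varepsilon/\rho^2$, since its solution is then proportional to $\mathrm{ST}(\mathbf Y;\varepsilon_{\rm tr})$.

With a secret training set, the solution has a different form.

**Theorem 3.** *The optimal attack $f^\star(Y')$ is unique and odd. It takes only the values $\pm\varepsilon$, and switches between them a finite number $N$ of times. The weight function $w^\star$ is analytic and has between $N$ and $N+2$ sign changes. Moreover:*

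*(i) $f^\star=\varepsilon\operatorname{sign}(Y')$ if and only if $\rho'\varepsilon\le\sqrt{\pi(1-\kappa^4)/2}$. In that case,*

$$M^2=\rho^2-2\sqrt{2/\pi}\,\rho\kappa\,\varepsilon+\tfrac2\pi\arcsin(\kappa^2)\,\varepsilon^2. \tag{5}$$

*(ii) As $\varepsilon\to\infty$ with $\delta,\delta'$ fixed,*

$$\log M\sim-\frac{\tau}{\sinh\tau}\cdot\frac{\varepsilon^2}{4\rho^2},\qquad N\sim\frac{\varepsilon^2}{2\rho^2\sinh\tau}.$$

*The empirical distribution of the switching points, divided by $\varepsilon$, converges to the semicircle law $\frac2\pi\sqrt{1-x^2}\,dx$ on $[-1,1]$.*

*(iii) For every fixed $\varepsilon$, we have $N\to\infty$ as $\delta,\delta'\to\infty$.*

Against a white-box adversary, the learner discards weak features. Here it keeps all of them. At large budgets it gives whole bands of features a weight opposite in sign to their observed correlation with the label, because it expects the adversary to overshoot there.

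Adversarial training cannot do this. Define

$$w_0(x)=\rho x-\varepsilon\operatorname{erf}\Big(\frac{\kappa x}{\sqrt{2(1-\kappa^2)}}\Big),\qquad M_+=\big\|\big(w_0(|X|)\big)_+\big\|_2,$$

so that $w_0(X)=\mathbb E[T-\varepsilon\operatorname{sign}Y'\mid Y]$.

**Theorem 4.** *Let $\mathcal L$ be convex, nonincreasing and Lipschitz, and differentiable at $0$ with $\mathcal L'(0)<0$. Fix any $\varepsilon_{\rm tr}\ge0$ and $r>0$, and solve (1) on the secret set. Under the attack $\Delta=-y\varepsilon\operatorname{sign}(\mathbf Y')/\sqrt n$, the classifier $\operatorname{sign}\langle\widehat\theta,\cdot\rangle$ satisfies*

$$\liminf_{n\to\infty}\mathcal E_n\ge Q(M_+).$$

*We have $M_+<M$ whenever $\rho'\varepsilon>\sqrt{\pi(1-\kappa^2)/2}$. Also, $\log M_+\sim-\varepsilon^2/(4\rho^2)$ as $\varepsilon\to\infty$.*

This covers the hinge, logistic and linear losses. Together with (4), it shows that the best exponent of adversarial training is exactly the white-box exponent.

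### 4.1 Numerical Illustrations

The table evaluates (4) and (5) at $\delta=\delta'=1$, where (5) holds for $\varepsilon\le1.71$.

| $\varepsilon$ | 0 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|
| Optimal error, public training set | 0.240 | 0.354 | 0.433 | 0.475 |
| Optimal error, secret training set | 0.240 | 0.306 | 0.378 | 0.450 |

For these ratios $\tau/\sinh\tau\approx0.53$, so secrecy nearly halves the exponent.

### 4.2 Proof Sketch

Complete proofs are in the appendix.

**Reducing to one coordinate.** A single test point cannot reveal a mean shift that is conditionally centered and spread over all coordinates. The learner therefore faces a Gaussian mixture with mean $\mathbb E[T-f\mid U]$ in each coordinate, which gives the lower bound. A rate–distortion converse bounds the effect of any list on a linear classifier.

**Diagonalizing the scalar problem.** After rescaling, $M^2$ is a quadratic form whose eigenfunctions are the Hermite functions, with eigenvalues $e^{-\tau j}$. A function bounded by $A$ can match about $A^2/2$ Hermite coefficients of the identity, and no more. This gives the exponent and forces about $A^2/2$ switches. The maximum principle on an ellipse then locates them.

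**The sign constraint in adversarial training.** Each coordinate of $\widehat\theta$ is asymptotically an odd nondecreasing function of a noisy copy of $Y_j$. The margin of such weights is at most $M_+$.

## 5 Asymptotics for $\ell_2$ Perturbations

For $q=2$, the effects of data and leakage combine in closed form.

**Corollary 5.** *Let $q=2$, $L=1$, $T\sim\mathcal N(0,1)$, $\delta_0=0$, $0<\delta<\infty$ and $\delta'>0$. For every $R\ge0$,*

$$M=(\rho-\kappa_R\,\varepsilon)_+,\qquad\kappa_R^2=1-(1-\kappa^2)e^{-2R}.$$

*Proof.* For $f\in\mathcal A_R$ we have $I(X;f)\le I(X;Y')+R=-\frac12\log(1-\kappa_R^2)$. The Gaussian rate–distortion bound gives $\mathbb E[Xf]\le\kappa_R\|f\|_2$. Hence $\|\rho X-\mathbb E[f\mid X]\|_2\ge\rho-\kappa_R\varepsilon$.

Conversely, let $W$ be an observation of $X$ in Gaussian noise with $I(W;X\mid Y')=R$. Then $\widehat X=\mathbb E[X\mid Y',W]$ has variance $\kappa_R^2$, and $\mathbb E[\widehat X\mid X]=\kappa_R^2X$. The choice $f=\min(\varepsilon,\rho/\kappa_R)\widehat X/\kappa_R$ attains the bound. ∎

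## 6 Further Discussion on the Asymptotic Results

**Remark 1 (The critical budget and collapse of training).** Let $\mathcal L$ be as in Theorem 4, and solve (1) on the *adversary's* data. The directional derivative at the origin is a positive multiple of $\varepsilon_{\rm tr}n^{1/q}\|\theta\|_p-\langle\mathbf Y',\theta\rangle$, where $1/p+1/q=1$. So $\widehat\theta=0$ exactly when $\varepsilon_{\rm tr}\ge n^{-1/q}\|\mathbf Y'\|_q$. This quantity converges to the threshold in (3). The adversary can therefore defeat every learner at the budget where its own adversarial training collapses to zero.

**Remark 2 (Discrete signals).** The support condition in Theorem 2 is needed. Take $T$ uniform on $\{\pm1\}$, $L=1$, $\delta_0=0$ and $q=\infty$. The unbiased estimator of least sup norm is a multiple of $\operatorname{sign}Y'$, and the critical budget is $1/(1-2Q(\sqrt{\delta'}))$.

**Remark 3 (Limits of secrecy).** The gain in Theorem 3 survives $o(n)$ leaked bits, but a sufficient linear leak removes it. Take $f=\pm\varepsilon$, generated from $X$ with conditional mean $\rho X-\mathrm{ST}(\rho X;\varepsilon)$. Bounding relative entropy by $\chi^2$ gives $I(f;Y\mid V)\le I(f;Y)\le\min(\log2,\rho^2/\varepsilon^2)$. Once $R$ reaches this value, $M=M_{\rm wb}$.

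## 7 Conclusions and Future Directions

We computed the minimax error when the learner and the adversary both work from samples. Secrecy changes the critical budget, the shape of the optimal strategies and the decay exponent of the margin, and adversarial training misses the improved exponent. Our results cover Gaussian mixtures with diagonal covariance. The generalized linear model of [TPT20] remains open, as do $\ell_\infty$ attacks with non-diagonal covariance.

# Appendix

## A The Minimax Error (Proof of Theorem 1)

If $R=0$, any $f\in\mathcal A_0$ is conditionally independent of $(T,Y)$ given $V$, so it can be replaced by $\mathbb E[f\mid V]$. The functions of $V$ with $\|f\|_q\le\varepsilon$ form a weakly compact convex subset of $L^2$. Hence the infimum in (2) is attained.

### A.1 Error of a Linear Classifier

Let $\sigma_R(w)=\sup_{f\in\mathcal A_R}\mathbb E[w(U)f]$ and $\mathbf w=(w(U_j))_j/\sqrt n$.

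**Lemma 6.** *For $w(U)\in L^2$ and any sequence of list strategies,*

$$S:=\max_{k\le K_n}\langle\mathbf w,\Delta_k\rangle\le\sigma_R(w)+o_P(1).$$

*Proof.* The maximum is $\varepsilon$-Lipschitz in $\mathbf w$, and $\sigma_R$ is $\varepsilon$-Lipschitz on $L^2$. By truncation we may assume $|w|\le B$.

*Removing the test point.* Let $\mathbb P_0$ be the law under which $x\sim\mathcal N(0,\Sigma)$ is independent of everything else given $\Sigma$. The likelihood ratio $d\mathbb P/d\mathbb P_0$ has conditional second moment $\exp(\theta^{\star\top}\Sigma^{-1}\theta^\star)$, which is bounded in probability. By Cauchy–Schwarz, events of vanishing $\mathbb P_0$-probability have vanishing $\mathbb P$-probability. So we work under $\mathbb P_0$. Given the information used to write the list, the $Y_j$ are now independent, with the laws of $Y$ given $V=V_j$.

*Concentration.* Let $\hat k$ be the maximizing index. Changing $Y_j$ lowers $S$ by at most $2B|\Delta_{\hat k,j}|/\sqrt n$. The squares of these bounds sum to at most $4B^2\varepsilon^2/n$. By the one-sided Efron–Stein inequality, this bounds the conditional variance of $S$.

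Let $\Gamma(\mathbf V)$ be the maximum of $\mathbb E[S\mid\mathbf V]$ over deterministic lists. If we change $V_j$ and keep the optimal list, the value falls by at most $2B\,\mathbb E[|\Delta_{\hat k,j}|\mid\mathbf V]/\sqrt n$. The same inequality gives $\operatorname{Var}\Gamma\le4B^2\varepsilon^2/n$. Thus $S\le\mathbb E\Gamma+o_P(1)$.

*The mean.* Choose the optimal list measurably in $\mathbf V$, and put $f_j=\sqrt n\,\Delta_{\hat k,j}$. Since the pairs $(V_j,Y_j)$ are independent,

$$\log K_n\ge I(\hat k;\mathbf Y\mid\mathbf V)\ge\sum_jI(\hat k;Y_j\mid\mathbf V)=\sum_jI(\hat k,\mathbf V;Y_j\mid V_j)\ge\sum_jI(f_j;Y_j\mid V_j).$$

The uniform mixture of the channels $(V_j,Y_j)\mapsto f_j$ therefore lies in $\mathcal A_{R_n}$, where $R_n=n^{-1}\log K_n$. So $\mathbb E\Gamma\le\sigma_{R_n}(w)$.

It remains to show that $\limsup\sigma_{R_n}\le\sigma_R$. If $R_n>R>0$, replacing $f$ by $0$ with probability $1-R/R_n$ gives $\sigma_{R_n}\le(R_n/R)\sigma_R$. If $R=0$, Pinsker's inequality gives $\|\mathbb E[w\mid V,f]-\mathbb E[w\mid V]\|_2\le B\sqrt{2R_n}$. Hence $\sigma_{R_n}\le\sigma_0+\varepsilon B\sqrt{2R_n}$. ∎

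Suppose $M>0$. The projection inequality for $w^\star$ says that $\mathbb E[w^\star(T-f)]\ge M^2$ for all $f\in\mathcal A_R$. Equivalently,

$$\mathbb E[w^\star T]-\sigma_R(w^\star)\ge M^2 .$$

The clean score $y\langle\mathbf w^\star,x\rangle$ converges in law to $\mathcal N(\mathbb E[w^\star T],M^2)$. Lemma 6, applied to the list $(-y\Delta_k)$, then bounds the limiting error by $Q(M)$ along every sequence of attacks. If $M=0$, a constant classifier has error $1/2=Q(0)$.

### A.2 Lower Bound for All Classifiers

Fix $f\in\mathcal A_R$. We replace it by $0$ with a small probability, which changes the objective in (2) arbitrarily little. We may then assume that $I(f;Y\mid V)<R'<R$ if $R>0$, and that $\|f\|_q<\varepsilon$ if $q<\infty$.

*Simulating the channel.* Let $P$ be the product law of $\mathbf f$ given $(\mathbf V,\mathbf Y)$, and let $P'$ be its product law given $\mathbf V$. If $R=0$, then $P=P'$ and the adversary samples from it directly.

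Otherwise, put $\Lambda=dP/dP'$. The adversary draws $K_n$ candidates from $P'$. After seeing $\mathbf Y$, it accepts each with probability $\min(1,\Lambda e^{-nR'})$ and picks the first accepted one. A single trial has accepted sub-probability law

$$e^{-nR'}\min(1,e^{nR'}/\Lambda)\,dP .$$

By the law of large numbers for $\log\Lambda$, we have $P(\Lambda\le e^{nR'})\to1$ in probability. Since $K_ne^{-nR'}\to\infty$, the chosen candidate is within $o(1)$ of $P$ in expected total variation.

The list consists of the vectors $-y\mathbf f/\sqrt n$, with inadmissible entries replaced by $0$. The chosen entry is admissible with probability tending to one. So, up to $o(1)$ in total variation, the whitened input is

$$y\,\Sigma^{-1/2}(\mathbf T-\mathbf f)/\sqrt n+z,\qquad z\sim\mathcal N(0,I_n),$$

with $(T_j,U_j,f_j)$ i.i.d.

*Removing the unpredictable part.* Put $\mu_j=\mathbb E[T_j-f_j\mid U_j]/\sqrt{L_j}$ and $\xi_j=(T_j-f_j)/\sqrt{L_j}-\mu_j$. Given the learner's information, the $\xi_j$ are independent and centered. We claim that the conditional law of $\xi/\sqrt n+z$ approaches $\mathcal N(0,I_n)$ in expected total variation.

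Truncate each $\xi_j$ at level $B$ and recenter it conditionally. This costs at most $\|\xi_1\mathbf 1_{|\xi_1|>B}\|_2$ in expected total variation. For the truncated variables and conditionally independent copies $\tilde\xi_j$, Hoeffding's lemma gives

$$1+\chi^2=\prod_j\mathbb E\big[e^{\xi_j\tilde\xi_j/n}\mid U_j\big]\le e^{8B^4/n}.$$

Letting $n\to\infty$ and then $B\to\infty$ proves the claim.

Up to $o(1)$, the learner must therefore distinguish $\mathcal N(\mu/\sqrt n,I_n)$ from $\mathcal N(-\mu/\sqrt n,I_n)$. Every classifier has error at least $\mathbb E\,Q(\|\mu\|_2/\sqrt n)-o(1)$, which tends to $Q(\|\mu_1\|_2)$. Optimizing over $f$ gives $\liminf_n\sup_\Delta\inf_{\widehat y}\mathcal E_n\ge Q(M)$. Since $\sup\inf\le\inf\sup$, the theorem follows. ∎

## B The Critical Budget (Proof of Theorem 2)

By attainment, $M=0$ if and only if $\mathbb E[T-f\mid U]=0$ for some feasible function $f$ of $V$. Put $b=\mathbb E[T-f\mid T,L,Y_0]$. Since $Y$ and $Y'$ are independent given $(T,L,Y_0)$, we have $\mathbb E[T-f\mid U]=\mathbb E[b\mid U]$.

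If $\delta=\infty$, this equals $b$. Otherwise, fix $(L,Y_0)$. The equation $\mathbb E[b\mid U]=0$ says that the finite signed measure $b\,\mathbb P(T\in dt\mid L,Y_0)$ has zero Gaussian convolution. Taking Fourier transforms gives $b=0$. This proves the first assertion.

For the second, fix $(L,Y_0)$ again. Conditioning on $Y_0$ does not change the support of $T$. If $\delta'=0$, then $f$ is constant and cannot be unbiased. If $\delta'=\infty$, unbiasedness means $f=T$.

In the remaining case, put $\sigma^2=L/\delta'$. Choose $t_0$ such that $h(Z)=f(t_0+\sigma Z)-t_0-\sigma Z$ is square integrable. The bias of $f$ at $t_0+\sigma s$ is

$$\mathbb E\big[h(Z)e^{sZ-s^2/2}\big],$$

an entire function of $s$. If $f$ is unbiased, this function vanishes on a set with an accumulation point, and hence everywhere. Taking $s$ imaginary gives $h=0$. So $f=Y'$ is the only unbiased choice, which is (3). ∎

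## C Analysis of the Optimal $\ell_\infty$ Attack (Proof of Theorem 3)

### C.1 Diagonalization

Let $\psi_j$ be the orthonormal Hermite functions in $L^2(du)$, with $\psi_0=\pi^{-1/4}e^{-u^2/2}$. In this appendix, $\langle\cdot,\cdot\rangle$ and norms of functions refer to Lebesgue measure. Mehler's formula states that, for $s>0$ and complex $u,v$,

$$\mathcal K_s(u,v):=\sum_{j\ge0}e^{-sj}\psi_j(u)\psi_j(v)=C_s\exp\Big(-\frac{(u^2+v^2)\cosh s-2uv}{2\sinh s}\Big). \tag{6}$$

We also use the classical bound $\|\psi_j\|_\infty\le1$. Together with the Hermite recurrences and Cauchy–Schwarz, it gives

$$\|\psi_j'\|_\infty+\int(1+|u|)|\psi_j|\,du\le C(j+1). \tag{7}$$

Since $\mathbb E[T\mid Y]=\mathbb E[Y'\mid Y]$, the squared objective in (2) is

$$\mathbb E\big[(Y_1'-f(Y_1'))(Y_2'-f(Y_2'))\big].$$

Here $Y_1',Y_2'$ are conditionally independent copies of $Y'$ given $Y$, so their correlation is $\kappa^2=1/\cosh\tau$. Multiply $Y'$ and $f$ by $\rho'\sqrt{\coth\tau}$, and call the results $u$ and $g$. The joint density of the two copies becomes proportional to $\mathcal K_\tau$. Hence $M^2=cJ(A)$, with $c$ independent of $\varepsilon$, where

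$$J(A)=\min_{|g|\le A}\sum_je^{-\tau j}\langle u-g,\psi_j\rangle^2,\qquad A^2=\frac{\varepsilon^2}{\rho^2\sinh\tau}. \tag{8}$$

Let $g^\star$ be a minimizer. Put $b_j=\langle u-g^\star,\psi_j\rangle$ and

$$H(z)=\int\mathcal K_\tau(z,v)\,(v-g^\star(v))\,dv=\sum_je^{-\tau j}b_j\psi_j(z).$$

The function $H$ is entire. It is not identically zero, because $\langle u-g^\star,H\rangle=J(A)>0$ by Theorem 2. The first-order condition for (8) is therefore

$$g^\star=A\operatorname{sign}H\quad\text{a.e.} \tag{9}$$

On the real line, $H$ is a positive function times $\mathbb E[w^\star\mid u]$. Since $w^\star$ is unique, so is $g^\star$, and by symmetry it is odd.

The conditional mean of $v$ given $u$ is $u/\cosh\tau$. So $H$ has no real zeros with $|u|>A\cosh\tau$, and $N$ is finite.

Let $N_0$ count the switches inside $(-A,A)$. The function $u-g^\star$ has the sign of $-g^\star$ on that interval and the sign of $u$ outside it. It thus has at most $N_0+2$ sign changes. Up to rescaling and positive factors, $w^\star$ is a Gaussian convolution of $u-g^\star$, and $H$ is a Gaussian convolution of $w^\star$. In particular, $w^\star$ is analytic. Gaussian convolution does not increase the number of sign changes [Ka68, Ch. 5], so

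$$N\le\#\{\text{sign changes of }w^\star\}\le N_0+2\le N+2. \tag{10}$$

### C.2 Small Budgets and Large Sampling Ratios

By convexity, the sign attack is optimal exactly when it satisfies the first-order condition. This means that

$$\mathbb E[w_0(X)\mid X'=x]=\rho\kappa x-\varepsilon\operatorname{erf}\Big(\frac{\kappa^2x}{\sqrt{2(1-\kappa^4)}}\Big)\ge0\qquad\text{for }x\ge0.$$

This function is convex on $[0,\infty)$ and vanishes at $0$. So the condition holds exactly when its slope at $0$ is nonnegative, which gives the threshold in (i). Formula (5) follows by expanding $\|w_0(X)\|_2^2$ and using $\mathbb E[\operatorname{sign}Y_1'\operatorname{sign}Y_2']=\frac2\pi\arcsin\kappa^2$.

For (iii), view $f$ as a function of $X'$. As $\kappa\to1$, the contractions $f\mapsto\mathbb E[f(X')\mid X=\cdot\,]$ converge strongly to the identity on Gaussian $L^2$. The clipping attack then gives $\limsup M\le\|\mathrm{ST}(X;\varepsilon)\|_2$.

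If $N$ stayed bounded along a subsequence, then $f^\star$ would have an $L^2$ limit point $f_\infty$ with $|f_\infty|=\varepsilon$. Along it, $M\to\|X-f_\infty(X)\|_2>\|\mathrm{ST}(X;\varepsilon)\|_2$, a contradiction.

### C.3 The Exponent

**Lemma 7.** *As $A\to\infty$, $\log J(A)=-\tau A^2/2+o(A^2)$.*

*Proof.* Fix $\eta\in(0,1)$.

*Upper bound.* Let $k=\lfloor(1-\eta)A^2/2\rfloor$. By (6),

$$\psi_j(u)^2\le e^{sj}\mathcal K_s(u,u)=C_s\,e^{sj-u^2\tanh(s/2)}.$$

Choose $s$ so small that $\tanh(s/2)\ge(1-\eta/2)s/2$. For large $A$, the right side is then at most $Ce^{-cu^2}$ whenever $j\le k$ and $|u|\ge A-1$.

Let $e=\mathrm{ST}(\cdot\,;A-1)$ and $P=\sum_{j\le k}\langle e,\psi_j\rangle\psi_j$. The last bound gives $\|P\|_\infty\to0$, so $g=u-e+P$ satisfies $|g|\le A$. The coefficients of $u-g=e-P$ vanish for $j\le k$. By (7), the others are at most $C(j+1)$ in absolute value. Thus $J(A)\le Ck^2e^{-\tau k}$.

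*Lower bound.* Let $k=\lceil(1+\eta)A^2/2\rceil$ and $\chi(u)=\psi_0(u-A-1)$. The Hermite generating function gives $\chi=\sum_j\sqrt{p_j}\,\psi_j$, where $(p_j)$ is the Poisson law with mean $(A+1)^2/2$. Since $|g^\star|\le A$,

$$\sum_j\sqrt{p_j}\,b_j=\langle u-g^\star,\chi\rangle\ge\int\psi_0=\sqrt2\,\pi^{1/4}>1.$$

By (7), $|b_j|\le CA(j+1)$. The Poisson tail bound then shows that the terms with $j>k$ contribute $o(1)$. For large $A$, Cauchy–Schwarz gives $1\le\sum_{j\le k}b_j^2\le e^{\tau k}J(A)$. Letting $\eta\to0$ finishes the proof. ∎

With (8), this gives the asymptotics of $\log M$ in (ii).

### C.4 The Semicircle Law

**Step 1: there are many switches.** Let $k=\lfloor(1-\eta)A^2/2\rfloor$ and $P=\sum_{j\le k}b_j\psi_j$. For $j\le k$ we have $b_j^2\le e^{\tau k}J(A)$, which is exponentially small by Lemma 7. So $\|P'\|_\infty\to0$, and $u-P$ is strictly increasing for large $A$.

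The function $h=(u-P)-g^\star$ is negative where $u-P<-A$ and positive where $u-P>A$. In between, it has the sign of $-g^\star$. It thus has at most $N+2$ sign changes.

On the other hand, $h$ is orthogonal to $e^{-u^2/2}$ times every polynomial of degree at most $k$. It must have more than $k$ sign changes, since otherwise such a polynomial could match its sign. By (10),

$$N_0\ge(1/2-o(1))A^2. \tag{11}$$

**Step 2: bounds on $H$.** Define the subharmonic function

$$\varphi_A(z)=A^{-2}\log\big|H(Az)/J(A)\big|,$$

and put $t=\tau/2$. Cauchy–Schwarz gives $|H(z)|^2\le J(A)\,\mathcal K_\tau(z,\bar z)$. By (6) and Lemma 7, uniformly in the plane,

$$\varphi_A(x+iy)\le\tfrac12\big(t-x^2\tanh t+y^2\coth t\big)+o(1). \tag{12}$$

For a second bound on the real line, let $g_1$ be the minimizer for budget $A-1$. By Cauchy–Schwarz and (9),

$$\sqrt{J(A-1)J(A)}\ge\langle u-g_1,H\rangle=J(A)+\langle g^\star-g_1,H\rangle\ge\|H\|_1 .$$

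Every Hermite coefficient of $H$ is at most $\|H\|_1$ in absolute value, and hence at most $J(A)e^{o(A^2)}$. Use this bound for $j\le A^2/2$, and the bound $CA(j+1)e^{-\tau j}$ for larger $j$. Summing gives

$$\varphi_A\le o(1)\quad\text{uniformly on }\mathbb R. \tag{13}$$

We also need one point where $H$ is large. By (9),

$$J(A)=\int\big(uH-A|H|\big)\,du\le\int_{|u|>A}|uH|\,du .$$

Choose $x_1\in(1,\cosh t)$ with $x_1^2\tanh t>t$, which is possible because $\sinh t\cosh t>t$. By (12), the range $|u|>Ax_1$ contributes $o(J(A))$. Since $H$ is odd, there are points $x_A\in[1,x_1]$ with

$$\varphi_A(x_A)\ge-o(1). \tag{14}$$

**Step 3: identifying the limit.** Write $z=\cosh\xi$ with $\operatorname{Re}\xi\ge0$. Let $\Omega$ be the filled ellipse $\{\operatorname{Re}\xi<t\}$, and set

$$\varphi(z)=\tfrac12\operatorname{Re}(\xi-\sinh\xi\cosh\xi).$$

This function is continuous, harmonic off $[-1,1]$, zero on $[-1,1]$, and negative on $(1,\infty)$.

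At $\xi=t+i\alpha$, both $\varphi$ and the main term of (12) equal $t/2-\frac14\sinh2t\cos2\alpha$. Using (13) and the maximum principle on $\Omega\setminus[-1,1]$, we get $\varphi_A\le\varphi+o(1)$ uniformly on $\Omega$. Then (14) forces $x_A\to1$.

We use the following compactness theorem [Hö83, Theorem 4.1.9]. A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. Along that subsequence, the upper limit of the suprema on any compact set is at most the supremum of the limit on that set.

By (14), the first alternative is excluded along every subsequence. Any limit $\varphi_\infty$ satisfies $\varphi_\infty\le\varphi$. By upper semicontinuity, it also satisfies $\varphi_\infty(1)\ge0$.

The difference $\varphi-\varphi_\infty$ is nonnegative and superharmonic on the connected set $\Omega\setminus[-1,1]$. Suppose it is not identically zero. Then it has a positive lower bound on the curve $\operatorname{Re}\xi=t/2$. By the minimum principle, it is at least $c\operatorname{Re}\xi$ inside that curve, for some $c>0$.

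Near $z=1$ we have $\xi\sim\sqrt{2(z-1)}$ and $\varphi=O(|z-1|^{3/2})$. So the mean of $\varphi_\infty$ over the circle $|z-1|=s$ is at most $Cs^{3/2}-c'\sqrt s$, which is negative for small $s$. This contradicts $\varphi_\infty(1)\ge0$ and the sub-mean-value inequality. Hence $\varphi_A\to\varphi$ in $L^1_{\rm loc}(\Omega)$.

**Step 4: counting.** The normal derivative of $\varphi$ on each side of $[-1,1]$ is $\sqrt{1-x^2}$. Taking distributional Laplacians gives, vaguely in $\Omega$,

$$A^{-2}\cdot\big(\text{counting measure of the zeros of }H(A\,\cdot)\big)\ \longrightarrow\ \tfrac1\pi\sqrt{1-x^2}\,dx\ \text{ on }[-1,1].$$

The limit has mass $1/2$. The switches in $(-A,A)$ are among these zeros, and by (11) they already carry mass at least $1/2-o(1)$. So their normalized counting measure has the same limit, and $N_0\sim A^2/2$. By (10), at most two switches lie elsewhere. Since $u/A=Y'/\varepsilon$, this proves (ii). ∎

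## D Analysis of Adversarial Training (Proof of Theorem 4)

Put $z_i=y_ix_i$. As in [TPT20], the objective in (1) equals

$$F(\theta)=\frac1m\sum_i\mathcal L\Big(\langle z_i,\theta\rangle-\frac{\varepsilon_{\rm tr}}{\sqrt n}\|\theta\|_1\Big)+r\|\theta\|_2^2,$$

which is $2r$-strongly convex. Let $\nu_j=T_j-\varepsilon\operatorname{sign}Y_j'$ and $\mu=\nu/\sqrt n$. Given $\theta^\star$ and the data, the error is $Q(\langle\widehat\theta,\mu\rangle/\|\widehat\theta\|_2)$.

### D.1 Reductions

First, $\|\widehat\theta\|_2$ is bounded away from zero with probability tending to one. To see this, let $\theta_0=\mathrm{ST}(\mathbf T;\varepsilon_{\rm tr})/\sqrt n$ and $a=\|\mathrm{ST}(T;\varepsilon_{\rm tr})\|_2>0$. In probability,

$$F(s\theta_0)\to\mathbb E\,\mathcal L\big(s(a^2+aZ)\big)+rs^2a^2,$$

and the limit is below $\mathcal L(0)$ for small $s>0$. On the other hand, $F(\theta)\ge\mathcal L(0)-|\mathcal L'(0)|\,\|\theta\|_2\|\mathbf Y\|_2/\sqrt n$ for all $\theta$. Comparing the two gives the lower bound.

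It therefore suffices to prove that

$$\langle\widehat\theta,\mu\rangle\le M_+\|\widehat\theta\|_2+o_P(1). \tag{15}$$

Let $\ell$ be the Lipschitz constant of $\mathcal L$. Its Moreau envelope with parameter $h$ is convex, nonincreasing and $\ell$-Lipschitz, and lies within $h\ell^2/2$ of $\mathcal L$. By strong convexity, using it instead moves $\widehat\theta$ by at most $\ell\sqrt{h/r}$. Since $M_+$ does not depend on the loss and $h$ is arbitrary, we may assume that $\mathcal L'$ is $1/h$-Lipschitz.

### D.2 Leaving Out One Column

For $b\in\mathbb R^m$, add $b_i$ to the argument of the $i$th loss in $F$, and let $\Phi(b)$ be the minimum over vectors with $\theta_1=0$. This function depends only on columns $2,\dots,n$ of the data.

The function $\Phi$ is convex. Also, $\Phi(b)-\|b\|_2^2/(2hm)$ is concave, being an infimum of concave functions. So $\nabla\Phi$ is $1/(hm)$-Lipschitz. Write

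$$\Phi(b)=\Phi(0)-\langle u,b\rangle/m+D(b),$$

where $u\in[0,\ell]^m$, the remainder $D$ is convex and nonnegative, $D(0)=0$, and $\|\nabla D(b)\|_2\le\|b\|_2/(hm)$.

The first column is $(z_{i1})_i=T_1\mathbf 1/\sqrt n+G$, with $G\sim\mathcal N(0,I_m)$. Let $\bar u$ be the average of the $u_i$, and put

$$\xi=\bar uT_1+\frac{\sqrt n}{m}\langle u,G\rangle,\qquad b(s)=\frac{sG}{\sqrt n}+\frac{sT_1-\varepsilon_{\rm tr}|s|}{n}\mathbf 1 .$$

Then $\hat s=\sqrt n\,\widehat\theta_1$ minimizes

$$\Psi(s)=-s\xi+\bar u\varepsilon_{\rm tr}|s|+rs^2+nD(b(s)).$$

Define $\bar\Psi$ by replacing the last term with $\bar D(s)=n\,\mathbb E_GD(sG/\sqrt n)$. This term is even, convex and independent of the first column. So the minimizer $\bar s(\xi)$ of $\bar\Psi$ is an odd nondecreasing function of $\xi$. Comparison with $s=0$ shows that both minimizers are at most $|\xi|/r$ in absolute value. Moreover, $\xi$ is conditionally Gaussian with bounded variance.

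For fixed $s$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}_G\big(nD(sG/\sqrt n)\big)\le s^4/(h^2m).$$

The bound on $\nabla D$ gives $nD(b(s))-nD(sG/\sqrt n)=O_P(n^{-1/2})$. It also shows that $nD(b(s))$ and $\bar D(s)$ are $O_P(1)$-Lipschitz on bounded intervals. Hence $\Psi-\bar\Psi\to0$ locally uniformly in probability. By strong convexity of $\bar\Psi$ and the moment bounds,

$$\hat s-\bar s(\xi)\to0\quad\text{in }L^4. \tag{16}$$

Now condition on the other columns, and write

$$\xi=\bar uY_1+\frac{\sqrt n}m\langle u-\bar u\mathbf 1,G\rangle .$$

The last term is a centered Gaussian independent of $(T_1,Y_1,Y_1')$, and $\bar u\ge0$. So $\mathbb E[\bar s\mid Y_1]$ is odd and nondecreasing in $Y_1$. For every $\lambda>0$, this gives the conditional bound

$$\mathbb E[\bar s\,\nu_1]=\mathbb E\big[\mathbb E[\bar s\mid Y_1]\,w_0(\rho Y_1)\big]\le M_+\|\bar s\|_2\le\frac\lambda2\mathbb E\bar s^2+\frac{M_+^2}{2\lambda}. \tag{17}$$

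### D.3 From One Coordinate to the Margin

Let

$$S=\langle\widehat\theta,\mu\rangle-\frac\lambda2\|\widehat\theta\|_2^2-\frac{M_+^2}{2\lambda}.$$

Define $S^{(1)}$ in the same way from $\widehat\theta^{(1)}$, the minimizer of $F$ subject to $\theta_1=0$. It depends only on the other columns. Strong convexity gives

$$r\|\widehat\theta-\widehat\theta^{(1)}\|_2^2\le-\Psi(\hat s)/n\le\xi^2/(4rn).$$

Also, $\mathbb E\|\widehat\theta\|_2^2=\mathbb E\hat s^2$ is bounded. Thus $S-S^{(1)}\to0$ in probability.

Put $\chi(x)=\min(x_+,1)$. By exchangeability of the columns, followed by (16) and (17),

$$\mathbb E[S\chi(S)]=\mathbb E\Big[\Big(\bar s\,\nu_1-\frac\lambda2\bar s^2-\frac{M_+^2}{2\lambda}\Big)\chi(S^{(1)})\Big]+o(1)\le o(1).$$

Hence $S_+\to0$ in probability for each $\lambda$. On any bounded interval of $x\ge0$, the minimum of $\lambda x^2/2+M_+^2/(2\lambda)$ over a suitable finite set of $\lambda$ approximates $M_+x$ uniformly. Since $\|\widehat\theta\|_2$ is tight, (15) follows.

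### D.4 Comparison with the Optimum

Let $w_+(x)=\operatorname{sign}(x)\,(w_0(|x|))_+$, so that $\|w_+(X)\|_2=M_+>0$. This function is odd and nonnegative on $[0,\infty)$. Pairing $x$ with $-x$ in the Gaussian integral shows that $\mathbb E[w_+(X)\mid X']$ has the sign of $X'$. Therefore

$$M_+^2=\mathbb E\big[w_+(X)(T-\varepsilon\operatorname{sign}Y')\big]\le\mathbb E\big[w_+(X)(T-f^\star)\big]=\mathbb E[w_+(X)\,w^\star]\le M_+M .$$

If $\rho'\varepsilon>\sqrt{\pi(1-\kappa^2)/2}$, then $w_0'(0)<0$, so $w_+$ vanishes on an interval. It cannot be proportional to the nonzero analytic function $w^\star$, and the last inequality is strict.

Finally, as $\varepsilon\to\infty$, the positive zero $x_\varepsilon$ of $w_0$ satisfies $x_\varepsilon\sim\varepsilon/\rho$. For $x\ge0$,

$$(\rho x-\varepsilon)_+\le w_+(x)\le\rho x\,\mathbf 1_{x>x_\varepsilon}.$$

Gaussian tail estimates on both sides give $\log M_+\sim-\varepsilon^2/(4\rho^2)$. ∎
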